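# On the semidefinite gap for the densest k-subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Seltser showed that their semidefinite relaxation of the densest $k$-subgraph problem has integrality gap $\tilde\Omega(n^{1/3})$ on $n$-vertex graphs. Their proof rests on a bound for the least eigenvalue of a sparse random graph. We give a short proof that uses no random matrix theory. A separating hyperplane shows that the relaxation has the same value as on a $k$-clique unless the graph has a large cut, and a union bound rules out large cuts in a random graph.

For all sufficiently large $n$ and all $2\le k\le \frac17(n\ln n)^{1/3}$, we obtain a graph on which the relaxation has value $\binom k2$, although every $k$-vertex subgraph has average degree below $\ln n$. For the largest such $k$ the gap is $\Omega(n^{1/3}/(\ln n)^{2/3})$.

## 1 Introduction

In the *Densest k-subgraph* (*DkS*) problem the input is a simple graph $G$ on $n$ vertices and an integer $k$, and one looks for $k$ vertices that span as many edges as possible. The problem is NP-hard, so it is natural to ask how well a semidefinite program can estimate the optimum. The *integrality gap* of such a program is the largest ratio, over inputs of a given size, between its value and the true optimum.

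Feige and Seltser [6] introduced a semidefinite relaxation of *DkS*. Their main result about it (Theorem 4.3 of [6]) is that its gap is $\tilde\Omega(n^{1/3})$. More precisely, for $k=\Theta(n^{1/3})$ there are graphs on which the relaxation has the same value as on a $k$-clique, while all $k$-vertex subgraphs have average degree $O(\log n)$. This is the theorem that we reprove.

The solution used in [6] is a multiple of $A+D/(k-1)$, where $A$ is the adjacency matrix of a random graph and $D$ is the diagonal matrix of its degrees. The difficulty is to show that this matrix is positive semidefinite. For this, [6] combines concentration of the degrees and Weyl's inequality with the eigenvalue bound of Füredi and Komlós [7]. For sparse random graphs, bounds of this kind are proved by counting closed walks [15], by a net argument with a separate treatment of large coordinates [5], or, with a logarithmic loss, by matrix concentration inequalities [14].

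Bhaskara, Charikar, Guruswami, Vijayaraghavan and Zhou [3], and later Jones, Potechin, Rajendran and Xu [11], proved gaps for stronger relaxations on random graphs. These gaps are close to $n^{1/4}$, matching the approximation algorithm of [2]. Their proofs also rely on spectral bounds for random matrices.

The earlier work closest to our argument concerns the vector chromatic number $\chi_v$ of Karger, Motwani and Sudan [12].

- Coja-Oghlan [4] bounded $\chi_v$ of a random graph from below, using an upper bound on the semidefinite relaxation of *MAX-CUT*. The idea of passing through cuts is already there.

- Balla, Janzer and Sudakov [1] showed that a graph with $m$ edges has a cut of size at least $\frac m2+\frac{m}{\pi(\chi_v-1)}$, using the random hyperplane of Goemans and Williamson [9]. The last paragraph of the proof of our Lemma 3.1 is their argument.

- By semidefinite duality, $\chi_v$ equals Schrijver's variant [13] of the theta function of the complement, a maximum over nonnegative positive semidefinite matrices supported on the edges and the diagonal (see Galtman [8]). Our separation step is a form of this duality.

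We observe that these ideas remove the eigenvalue bound from the theorem of [6]. The matrix of [6] is the average of one simple matrix per edge, and each of these satisfies the linear equations of the relaxation by itself. So we may take *any* weighted average. If no weighted average is positive semidefinite, separation gives vectors that form an obtuse angle on every edge, and hence a large cut. All that we then need from the random graph is two edge counts: one for cuts and one for $k$-sets.

The proof is given in full. Its outside tools are the separating hyperplane theorem and Hoeffding's inequality. It yields average degree below $\max\{\ln n,(7k)^3/n\}$ for all $2\le k\le n/20$, and a gap of $\Omega(n^{1/3}/(\ln n)^{2/3})$ for a suitable $k$. The calculation in [6] gives $\Omega(n^{1/3}/\ln n)$. Unlike [6], we obtain the optimal solution by an existence argument rather than by a formula.

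## 2 The semidefinite program

Let $G=(V,E)$, $V=\{1,\dots,n\}$, and $2\le k\le n$. The relaxation of [6] ranges over symmetric positive semidefinite $n\times n$ matrices $U$:

$$\text{maximize}\quad \sum_{\{i,j\}\in E}U_{i,j} \tag{1}$$

$$\text{subject to}\quad 0\le U_{i,j}\le 1\quad\text{for all } i,j, \tag{2}$$

$$\sum_{i}U_{i,i}=k, \tag{3}$$

$$\sum_{j}U_{i,j}=kU_{i,i}\quad\text{for all } i. \tag{4}$$

Denote its value by $\mathrm{SDP}(G,k)$. Each edge is counted once in (1). Counting ordered pairs, as in the value $k^2-k$ quoted in [6], doubles the value.

By (3) and (4) the entries of $U$ sum to $k^2$, so those above the diagonal sum to $\binom k2$. Hence $\mathrm{SDP}(G,k)\le\binom k2$. Equality holds when $G$ contains a $k$-clique: take $U=xx^T$, where $x$ is the indicator vector of the clique.

Recall that a positive semidefinite matrix is the matrix of scalar products of some vectors in $\mathbb R^n$. This shows that the upper bounds in (2) need not be checked.

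**Claim 2.1** *If $U$ is positive semidefinite and satisfies (3) and (4), then $U_{i,j}\le1$ for all $i,j$.*

**Proof:** Write $U_{i,j}=(u_i,u_j)$ and let $v=\sum_j u_j$. Then $\|v\|^2=k^2$, and (4) gives $k\|u_i\|^2=(u_i,v)\le k\|u_i\|$. So every $u_i$ has norm at most 1. ■

## 3 The integrality gap

### 3.1 Graphs with no large cut

A set $S\subseteq V$ *cuts* a pair of vertices if it contains exactly one of them.

**Lemma 3.1** *Let $2\le k\le n$, and let $e_1,\dots,e_m$ be a nonempty list of edges of $G$, possibly with repetitions. If every $S\subseteq V$ cuts at most $\left(\frac12+\frac1{\pi k}\right)m$ members of the list, then $\mathrm{SDP}(G,k)=\binom k2$.*

**Proof:** For an edge $e=\{i,j\}$, let $M_e$ be the $n\times n$ matrix that equals

$$\frac k2\begin{pmatrix}1&k-1\\ k-1&1\end{pmatrix}$$

on rows and columns $i,j$, and is zero elsewhere. It has nonnegative entries, satisfies (3) and (4), and has objective value $\binom k2$. The same holds for every matrix in the convex hull $P$ of $M_{e_1},\dots,M_{e_m}$. By Claim 2.1, it suffices to find a positive semidefinite matrix in $P$.

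Suppose there is none. Then a hyperplane separates the compact convex set $P$ from the closed convex cone of positive semidefinite matrices. That is, there is a symmetric matrix $Y$ such that $\sum_{i,j}Y_{i,j}X_{i,j}$ is negative for all $X\in P$ and nonnegative for all positive semidefinite $X$. Taking $X=xx^T$ shows that $Y$ is positive semidefinite, so we can write $Y_{i,j}=(y_i,y_j)$. Taking $X=M_e$ for a listed edge $e=\{i,j\}$ gives

$$(k-1)(y_i,y_j)<-\frac{\|y_i\|^2+\|y_j\|^2}{2}\le-\|y_i\|\,\|y_j\|.$$

Thus $y_i$ and $y_j$ are nonzero, and the angle $\theta_e$ between them satisfies $\cos\theta_e<-\frac1k\le\cos(\frac\pi2+\frac1k)$. Hence $\theta_e>\frac\pi2+\frac1k$.

Choose a uniformly random unit vector $r$ and let $S=\{i:(r,y_i)\ge0\}$. The projection of $r$ on a plane containing $y_i$ and $y_j$ has uniformly distributed direction, so $S$ cuts $e$ with probability $\theta_e/\pi>\frac12+\frac1{\pi k}$. The expected number of members of the list that are cut therefore exceeds $(\frac12+\frac1{\pi k})m$, contrary to the assumption. ■

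### 3.2 A random graph

Fix integers $n,k$ with $2\le k\le n/20$, and put

$$m=8nk^2,\qquad d=\max\{\ln n,\ (7k)^3/n\}.$$

Draw $e_1,\dots,e_m$ independently and uniformly from the $\binom n2$ pairs of distinct vertices. Let $G$ be the simple graph whose edges are the pairs drawn at least once. We use the following form of Hoeffding's inequality [10].

**Lemma 3.2** *If $X$ counts the successes in $m$ independent trials, each with success probability $q$, then $\Pr[X\ge(q+\delta)m]\le e^{-2\delta^2m}$ for every $\delta>0$.*

**Claim 3.1** *With probability at least $1-(2/e)^n$, every $S\subseteq V$ cuts at most $\left(\frac12+\frac1{\pi k}\right)m$ members of the list $e_1,\dots,e_m$.*

**Proof:** A fixed $S$ cuts a random pair with probability at most

$$\frac{n^2/4}{\binom n2}\le\frac12+\frac1n\le\frac12+\frac1{20k}.$$

Since $\frac1{20}+\frac14<\frac1\pi$, Lemma 3.2 with $\delta=\frac1{4k}$ shows that $S$ violates the bound with probability at most $e^{-m/(8k^2)}=e^{-n}$. There are $2^n$ sets $S$. ■

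**Claim 3.2** *With probability at least $1-1/k!$, every $k$-vertex subgraph of $G$ has average degree below $d$.*

**Proof:** A fixed $k$-set contains a random pair with probability $q=\binom k2/\binom n2\le k^2/n^2$. If it induces average degree at least $d$, then it contains at least $t=\lceil kd/2\rceil$ members of the list. Since $mq\le8k^4/n$ and $t\ge343k^4/(2n)$, this has probability at most

$$\binom mt q^t\le\left(\frac{emq}{t}\right)^t\le\left(\frac{16e}{343}\right)^t\le e^{-2t}\le n^{-k}.$$

Here we used $16e^3<343$ and $2t\ge k\ln n$. There are at most $n^k/k!$ sets of size $k$. ■

As $n\ge40$ and $k\ge2$, we have $(2/e)^n+1/k!<1$, so some list satisfies the conclusions of both claims. Applying Lemma 3.1 to this list proves the main theorem.

**Theorem 3.1** *For all integers $n,k$ with $2\le k\le n/20$, there is an $n$-vertex graph $G$ with $\mathrm{SDP}(G,k)=\binom k2$ in which every $k$-vertex subgraph has average degree below $\max\{\ln n,(7k)^3/n\}$.*

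**Corollary 3.1** *For all sufficiently large $n$ and all integers $k$ with $2\le k\le\frac17(n\ln n)^{1/3}$, there is an $n$-vertex graph $G$ with $\mathrm{SDP}(G,k)=\binom k2$ in which every $k$-vertex subgraph has average degree below $\ln n$. In particular, the integrality gap of (1)–(4) is $\Omega(n^{1/3}/(\ln n)^{2/3})$.*

**Proof:** In this range $k\le n/20$ and $(7k)^3/n\le\ln n$, so Theorem 3.1 gives the graph. Its densest $k$-vertex subgraph has fewer than $\frac12k\ln n$ edges, so the gap exceeds $(k-1)/\ln n$. Now take $k=\lfloor\frac17(n\ln n)^{1/3}\rfloor$. ■

For large $n$ the range of the corollary contains $k=\lceil49n^{1/3}\rceil$, the choice made in [6]. So the corollary includes Theorem 4.3 of [6], together with the form of that theorem stated in the abstract of [6].

We close with two consequences of the fact that the constraints (2)–(4) do not depend on $G$. A solution of value $\binom k2$ remains optimal when edges are added. In particular, as in [6], one may plant a $k$-clique anywhere in the graph of Theorem 3.1, and a solution chosen before the planting is still optimal afterwards.

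The same fact gives the value of the relaxation on the random graph used in [6], namely $H\sim G(n,p)$ with $p=n^{-1/3}\ln n$ and $k=\Theta(n^{1/3})$. By Chebyshev's inequality, with probability $1-o(1)$ the number $N$ of edges of $H$ is at least $m=O(n^{5/3})$. Conditioned on such an $N$, the graph $H$ can be generated by drawing our $G$ and adding uniformly random new edges until there are $N$. By Claim 3.1 and Lemma 3.1, $\mathrm{SDP}(H,k)=\binom k2$ with probability $1-o(1)$.

## References

[1] I. Balla, O. Janzer, B. Sudakov, "On MaxCut and the Lovász theta function", *Proceedings of the American Mathematical Society*, 152 (2024), 1871–1879.

[2] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, "Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph", *Proc. 42nd ACM Symposium on Theory of Computing*, 2010.

[3] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou, "Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph", *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

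[4] A. Coja-Oghlan, "The Lovász number of random graphs", *Combinatorics, Probability and Computing*, 14 (2005), 439–465.

[5] U. Feige, E. Ofek, "Spectral techniques applied to sparse random graphs", *Random Structures and Algorithms*, 27 (2005), 251–275.

[6] U. Feige, M. Seltser, "On the densest $k$-subgraph problem", Technical report, The Weizmann Institute, 1997.

[7] Z. Füredi, J. Komlós, "The eigenvalues of random symmetric matrices", *Combinatorica*, 1 (1981), 233–241.

[8] A. Galtman, "Spectral characterizations of the Lovász number and the Delsarte number of a graph", *Journal of Algebraic Combinatorics*, 12 (2000), 131–143.

[9] M. Goemans, D. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *Journal of the ACM*, 42 (1995), 1115–1145.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, 58 (1963), 13–30.

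[11] C. Jones, A. Potechin, G. Rajendran, J. Xu, "Sum-of-squares lower bounds for densest $k$-subgraph", *Proc. 55th ACM Symposium on Theory of Computing*, 2023.

[12] D. Karger, R. Motwani, M. Sudan, "Approximate graph coloring by semidefinite programming", *Journal of the ACM*, 45 (1998), 246–265.

[13] A. Schrijver, "A comparison of the Delsarte and Lovász bounds", *IEEE Transactions on Information Theory*, 25 (1979), 425–429.

[14] J. Tropp, "User-friendly tail bounds for sums of random matrices", *Foundations of Computational Mathematics*, 12 (2012), 389–434.

[15] V. Vu, "Spectral norm of random matrices", *Combinatorica*, 27 (2007), 721–736.
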